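# A Short Proof of Excludability Against Bounded Recall and Automata

Claude

*Autonomous unpublished manuscript*

Lehrer and Solan proved that in a repeated game with finitely many actions and vector payoffs, a closed set with no convex approachable subset is excludable against bounded-recall strategies. We give a short proof that uses only Blackwell's criterion for convex sets, compactness, and a variance bound for finite Markov chains. The excluding player cycles through finitely many schedules of fully mixed actions, and drops a schedule when it brings the payoff close to the set. The same proof works against all finite automata, including probabilistic ones, which answers a question of Lehrer and Solan.

*Key words:* repeated games; vector payoffs; approachability; excludability; bounded recall; finite automata

*MSC subject classification:* Primary: 91A20, 91A05

## 1. Introduction

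Blackwell [1] asked which sets a player can approach, and which sets his opponent can exclude, when the payoffs of a repeated game are vectors. For a closed convex set exactly one of the two is possible. For a nonconvex set, both may be impossible.

Lehrer and Solan showed that the dichotomy extends to all closed sets when the approaching player, Player 1, has bounded recall. In [4] they proved that he can approach every uniform neighborhood of a closed set $F$, with bounded recall or with automata, exactly when $F$ has a convex approachable subset. The main theorem of [3] says that otherwise Player 2 has one strategy that keeps the average payoff away from $F$ against every bounded-recall strategy. For automata they obtained this conclusion under a stronger geometric assumption, and left the general case open. With scalar payoffs, play against an unknown automaton was studied earlier by Gilboa and Samet [2].

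The proof in [3], the only earlier one known to us, builds a separate reply to each strategy of Player 1. It starts from the nonapproachability result of [4], extracts a Markov chain from the empirical frequencies along a play path, and corrects this chain by a perturbation theorem [6]. A second perturbation argument reduces the replies to countably many, which are then merged into one strategy.

The proof below needs none of these constructions. It rests on two observations.

- All fully mixed actions of Player 2 induce the same recurrent classes on the states of an automaton. If she uses only such actions, then all that eventually matters about her opponent is one function, which assigns a long-run payoff to each mixed action.
- These functions lie in a compact space that does not depend on the automaton. Hence finitely many schedules of mixed actions, fixed in advance, suffice against automata of all sizes.

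Player 2 tries these schedules in turn until one of them stops failing. This proves the theorem of [3], and proves it for automata as well.

Several ingredients come from [3]. That paper uses uniform play to reach an irreducible set, compactness to obtain a uniform distance from $F$, and a rule that discards a candidate strategy when its average payoff comes near $F$. Its partial result on automata alternates stationary strategies in blocks of polynomial length. Our switching rule is of the win-stay, lose-shift type that appears in Robbins [7]. What is added here is the pair of observations above.

## 2. The model and the main results

We use the model of [3].

**2.1. Repeated games with vector payoffs.** Players 1 and 2 have finite action sets $I$ and $J$. The action pair $(i,j)$ yields a payoff $u_{i,j}$, which after scaling lies in the unit ball of $\mathbb R^d$. At stage $n$ the players, who know all past actions, simultaneously choose $i_n$ and $j_n$. Write $x_n=u_{i_n,j_n}$ and $\bar x_n=(x_1+\dots+x_n)/n$. A pair of strategies $(\sigma,\tau)$ induces a probability $\mathbf P_{\sigma,\tau}$ on plays. The Euclidean distance from a point $x$ to a set $F$ is $d(x,F)$, and $B(F,\delta)=\{x: d(x,F)\le\delta\}$.

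For mixed actions $p\in\Delta(I)$ and $q\in\Delta(J)$, put
$$u_{p,q}=\sum_{i,j}p_iq_ju_{i,j},\qquad H(q)=\{u_{p,q}:p\in\Delta(I)\}.$$
Each $H(q)$ is compact and convex.

**DEFINITION 2.1.** A set $F$ is *approachable* (by Player 1) if he has a strategy $\sigma$ with
$$\forall\varepsilon,\eta>0\ \ \exists N\ \ \forall\tau,\qquad \mathbf P_{\sigma,\tau}\Big(\sup_{n\ge N}d(\bar x_n,F)\ge\varepsilon\Big)<\eta .$$

The only result about games that enters the proof of our theorem is the following.

**BLACKWELL'S CRITERION** ([1, Theorem 3]). *A closed convex set is approachable if and only if it meets $H(q)$ for every $q\in\Delta(J)$.*

**2.2. Automata and bounded-recall strategies.** An *automaton* of Player 1 consists of a finite set of states $S$, a distribution for the initial state $s_1$, a mixed action $p_s\in\Delta(I)$ for each $s\in S$, and transition probabilities $\pi(\cdot\mid s,i,j)\in\Delta(S)$. At stage $n$ it draws $i_n$ from $p_{s_n}$, and then draws $s_{n+1}$ from $\pi(\cdot\mid s_n,i_n,j_n)$. Player 2 does not see the states. Let $\mathcal S_A$ be the set of strategies obtained in this way.

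A strategy has *bounded recall* if, for some $t$, its mixed action is a fixed function of the last $t$ action pairs, with a fictitious history filling the memory at the start. Let $\mathcal S_{BR}$ be the set of these strategies. Taking the memories as states shows that $\mathcal S_{BR}\subseteq\mathcal S_A$. The inclusion persists if arbitrary behavior is allowed in the first $t$ stages: add the histories shorter than $t$ as states.

**2.3. Excludability against a restricted player.**

**DEFINITION 2.2** ([3]). A set $F$ is *excludable against automata* (by Player 2) if she has a strategy $\tau$ with
$$\exists\varepsilon>0\ \ \forall\eta>0\ \ \forall\sigma\in\mathcal S_A\ \ \exists N,\qquad \mathbf P_{\sigma,\tau}\Big(\inf_{n\ge N}d(\bar x_n,F)<\varepsilon\Big)<\eta .$$
Putting $\mathcal S_{BR}$ in place of $\mathcal S_A$ defines *excludability against bounded-recall strategies*.

**2.4. Results and an example.**

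**THEOREM 2.1.** *Let $F\subseteq\mathbb R^d$ be a closed set with no convex approachable subset. There are $\varepsilon>0$ and a strategy $\tau^*$ of Player 2 such that for every $\sigma\in\mathcal S_A$, $\mathbf P_{\sigma,\tau^*}$-almost surely, $\bar x_n$ converges to a (random) point at distance at least $\varepsilon$ from $F$. In particular, $F$ is excludable against automata and against bounded-recall strategies.*

Excludability against bounded-recall strategies is Theorem 2.1 of [3]. The converse direction is taken, as in [3], from the companion paper [4].

**COROLLARY 2.1.** *For a closed set $F$, the following are equivalent:*

*(a) $F$ is excludable against automata;*

*(b) $F$ is excludable against bounded-recall strategies;*

*(c) $F$ has no convex approachable subset.*

Indeed, Theorem 2.1 shows that (c) implies (a), and (a) implies (b) because $\mathcal S_{BR}\subseteq\mathcal S_A$. The main theorem of [4] states that a closed set $F$ has a convex approachable subset if and only if, for every $\delta>0$, some strategy in $\mathcal S_{BR}$ approaches $B(F,\delta)$. If (c) fails, such a strategy with $\delta=\varepsilon/2$ violates Definition 2.2 for any given $\tau$ and $\varepsilon$, so (b) fails.

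The theorem of [4] also holds with $\mathcal S_A$ in place of $\mathcal S_{BR}$. Thus a closed set that is not approachable with automata in this sense is excludable against automata, which answers the question raised in [3].

The second theorem of [3] follows too. A point $x\in F$ is called *sharp* there if for every $\delta>0$ some $q\in\Delta(J)$ satisfies $H(q)\cap F\subseteq B(\{x\},\delta)$.

**COROLLARY 2.2** ([3, Theorem 2.2]). *A closed set $F$ is excludable against automata whenever some convex combination of its sharp points lies outside $F$.*

To see this, suppose that $F$ has a convex approachable subset $C$, which we may replace by its closure. Since $C$ meets every $H(q)$, it comes arbitrarily close to each sharp point, and so contains it. All convex combinations of sharp points then lie in $C\subseteq F$, a contradiction. Hence Theorem 2.1 applies.

**EXAMPLE 2.1.** The following game and set are due to Blackwell [1]:

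| | $L$ | $R$ |
|---|---|---|
| $T$ | $(0,0)$ | $(0,0)$ |
| $B$ | $(1,0)$ | $(1,1)$ |

$$F=\big(\{\tfrac12\}\times[0,\tfrac14]\big)\cup\big(\{1\}\times[\tfrac14,1]\big).$$
Identify $q$ with the probability of $R$, so that $H(q)$ is the segment from $(0,0)$ to $(1,q)$. The first piece of $F$ misses $H(1)$ and the second misses $H(0)$. Hence $F$ has no convex approachable subset.

Suppose that Player 1 answers $q=1/8$ with a long-run payoff $a\in H(1/8)$, and $q=3/4$ with $b\in H(3/4)$. If both points are in $F$, then $a=(1/2,1/16)$ and $b=(1,3/4)$, so $(a+b)/2\notin F$. One of three schedules therefore succeeds: play $1/8$, play $3/4$, or divide the time equally between the two. Lemma 3.1 below provides such a finite list in general.

**REMARK 2.1.** Lehrer and Solan [3] also propose requiring that $N$ in Definition 2.2 depend on $\sigma$ only through the size of its memory. In Example 2.1 this is impossible, by a randomized form of Blackwell's argument that $F$ is not excludable. Let Player 1 play $B$, switching to $T$ forever with probability $\rho>0$ at each stage. This strategy has recall one. If $B$ is played $\theta\ge1$ times, then $\bar x_\theta=(1,z)$ and $\bar x_{2\theta}=(1/2,z/2)$ for some $z\in[0,1]$, and one of these points is in $F$. So against any $\tau$, the average visits $F$ at some stage $n\ge N$ with probability at least $(1-\rho)^N$, which tends to one as $\rho\to0$.

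## 3. Proofs

Fix a closed set $F$ with no convex approachable subset. We may assume that $F$ is nonempty. (If it is empty, any stationary fully mixed strategy will do, with $d(x,\varnothing)=\infty$.) In §3.1 we find the finite list of schedules, in §3.2 we estimate the payoff of an automaton against a fixed mixed action, and in §3.3 we prove Theorem 2.1.

**3.1. Finitely many schedules.** Let $Q$ be the set of mixed actions of Player 2 whose coordinates are all positive and rational. It is countable and dense in $\Delta(J)$. Put
$$Y=\prod_{q\in Q}H(q).$$
Thus $y\in Y$ picks a point $y(q)\in H(q)$ for each $q\in Q$. The space $Y$ is compact in the product topology.

A *schedule* is a nonempty finite sequence $w=(q_1,\dots,q_m)$ in $Q$, with repetitions allowed. For $y\in Y$ write
$$y(w)=\frac{y(q_1)+\dots+y(q_m)}{m}.$$

**LEMMA 3.1.** *There are $\varepsilon>0$ and a finite set $W$ of schedules such that for every $y\in Y$, some $w\in W$ satisfies $d(y(w),F)>\varepsilon$.*

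**PROOF.** Fix $y\in Y$. As $w$ ranges over all schedules, $y(w)$ ranges over the rational convex combinations of the points $y(q)$. The closure $C$ of these combinations is therefore convex.

Given $q\in\Delta(J)$, take $q^n\in Q$ converging to $q$, and write $y(q^n)=u_{p^n,q^n}$. If $p$ is a limit point of $(p^n)$, then $u_{p,q}\in C\cap H(q)$. By Blackwell's criterion $C$ is approachable, so $C\not\subseteq F$. Since $F$ is closed, $d(y(w),F)>0$ for some $w$.

Consequently the open sets $\{y\in Y: d(y(w),F)>\varepsilon\}$, indexed by a schedule $w$ and a number $\varepsilon>0$, cover $Y$. Choose a finite subcover. Let $W$ consist of its schedules, and let $\varepsilon$ be the smallest of its numbers. $\square$

**3.2. An automaton against a fixed mixed action.** Fix an automaton. When Player 2 plays $q$, its state moves according to the matrix
$$P_q(s,s')=\sum_{i,j}p_s(i)\,q_j\,\pi(s'\mid s,i,j).$$
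Every $q\in Q$ has full support, so *the set of positive entries of $P_q$ is the same for all $q\in Q$*. These matrices therefore have the same recurrent classes, which we call the recurrent classes of the automaton.

Let $\mathbb E_{s,q}$ denote expectation when the automaton starts at $s$ and Player 2 always plays $q$. The next estimate is standard. We include its usual martingale proof (cf. [5, §17.4]).

**LEMMA 3.2.** *For every recurrent class $E$ and every $q\in Q$ there are a point $y^E(q)\in H(q)$ and a constant $c$ such that*
$$\mathbb E_{s,q}\,\|\bar x_n-y^E(q)\|^2\le \frac cn\qquad\text{for all } s\in E,\ n\ge1. \tag{1}$$

**PROOF.** Let $P$ be the restriction of $P_q$ to $E$, and let $\nu$ be its invariant distribution. Put $r(s)=u_{p_s,q}$ and $y^E(q)=\sum_{s\in E}\nu(s)r(s)\in H(q)$.

Since $P$ is irreducible, the kernel of $\mathrm{Id}-P$ on $\mathbb R^E$ consists of the constants. Its range thus has codimension one. The range is contained in the space of functions with $\nu$-mean zero, so it equals that space. Applying this to each coordinate gives $h:E\to\mathbb R^d$ with $r-y^E(q)=h-Ph$. Hence
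$$D_t=x_t-y^E(q)+h(s_{t+1})-h(s_t)$$
has mean zero given the states up to stage $t$ and the actions before stage $t$. The $D_t$ are thus uniformly bounded martingale differences. They are orthogonal, so $\mathbb E_{s,q}\|D_1+\dots+D_n\|^2=O(n)$. Finally,
$$n\big(\bar x_n-y^E(q)\big)=D_1+\dots+D_n+h(s_1)-h(s_{n+1}),$$
and $h$ is bounded. $\square$

Each recurrent class $E$ thereby determines an element $y^E$ of $Y$.

**3.3. Excludability against automata and bounded recall.**

**PROOF OF THEOREM 2.1.** Take $W$ and $\varepsilon$ from Lemma 3.1. Concatenating copies of $w$ does not change $y(w)$, so we may assume that all schedules in $W$ have the same length $m$. Arrange $W$ in a cycle.

*Step 1. The strategy.* The strategy $\tau^*$ plays in blocks $k=1,2,\dots$. Block $k$ uses a schedule $w_k\in W$, with $w_1$ arbitrary.

- If $w_k=(q_1,\dots,q_m)$, block $k$ consists of $m$ runs of $k^2$ stages each. Player 2 plays $q_l$ at every stage of the $l$th run.
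- Let $X_k$ be the average payoff within block $k$. The block *fails* if $d(X_k,F)\le\varepsilon$. If it fails, $w_{k+1}$ is the successor of $w_k$ in the cycle. Otherwise $w_{k+1}=w_k$.

Neither $\tau^*$ nor $\varepsilon$ depends on Player 1's strategy. Now fix an automaton $\sigma$.

*Step 2. The payoff in a late block.* The strategy $\tau^*$ uses finitely many mixed actions, all in $Q$. Their matrices $P_q$ have positive entries in the same positions, and all these entries are at least some $\alpha>0$. From every state, a path of at most $|S|$ such entries leads to a recurrent class. So given any past, the state lies in a recurrent class $|S|$ stages later with probability at least $\alpha^{|S|}$. Almost surely, then, the state enters a recurrent class $E$, which it never leaves. Put $y=y^E$, a random element of $Y$.

Let $G_k$ be the event that block $k$ starts in a recurrent class. On $G_k$, both $E$ and $w_k$ are determined by the states and actions up to the start of that block, and every run of the block starts in $E$. Apply (1) to each run, conditionally on the past at its start. Since $X_k$ is the mean of the $m$ run averages and $\|\cdot\|^2$ is convex,
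$$\mathbb E_{\sigma,\tau^*}\Big[\mathbf 1_{G_k}\,\|X_k-y(w_k)\|^2\Big]\le\frac{c}{k^2},$$
where $c$ is the largest constant in (1) over the finitely many recurrent classes and mixed actions involved. Thus $\sum_k\mathbf 1_{G_k}\|X_k-y(w_k)\|^2$ has finite expectation, and is almost surely finite. Since almost surely $G_k$ occurs for all large $k$,
$$X_k-y(w_k)\longrightarrow0\qquad\text{almost surely.} \tag{2}$$

*Step 3. Only finitely many blocks fail.* Fix an outcome on which (2) holds. By Lemma 3.1, some $w^*\in W$ has $d(y(w^*),F)>\varepsilon$. By (2), only finitely many blocks that use $w^*$ fail. But if infinitely many blocks failed, Player 2 would go around the cycle infinitely often, and $w^*$ would fail on every round. Hence only finitely many blocks fail.

*Step 4. Conclusion.* From some block on, $w_k$ equals a fixed schedule $w$, and $d(X_k,F)>\varepsilon$. By (2), $X_k\to y(w)$, and so $d(y(w),F)\ge\varepsilon$.

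At the end of block $k$ the overall average payoff is $\sum_{j\le k}j^2X_j\big/\sum_{j\le k}j^2$, which also tends to $y(w)$. Payoffs are bounded, and the length of block $k+1$ is $O(1/k)$ times the total length of the earlier blocks. Therefore $\bar x_n\to y(w)$, which proves the first assertion.

It follows that the events $\{\inf_{n\ge N}d(\bar x_n,F)<\varepsilon/2\}$ decrease to a null event as $N\to\infty$, so their probabilities tend to zero. This is Definition 2.2, with the constant $\varepsilon/2$, for $\mathcal S_A$ and hence for $\mathcal S_{BR}$. $\square$
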